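# The Radius of a Sufficiently Long Nontrivial Perfect Doubly Constant Weight Code Is a Power of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Delsarte's conjecture that the Johnson scheme has no nontrivial perfect codes was proved in 2026. Silberstein asked the same existence question for doubly constant weight codes, that is, for codes in a product of two Johnson graphs. Here the known proof loses two of its tools: the embedded Steiner systems and the factorization of the sphere size given by Lloyd's theorem.

We prove that, with finitely many exceptions, the radius of a nontrivial perfect doubly constant weight code is one of $1,2,4,8,\dots$ The bound on the exceptions is absolute and effective. For every $m\ge3$, we prove that products of $m$ Johnson graphs contain only finitely many nontrivial perfect codes whose radius has odd part at least $15m$.

We do not exclude the remaining radii. We show that a nontrivial perfect code whose radius $e$ exceeds a suitable constant multiple of $m^2$ has length greater than $\exp\exp\exp(e/2)$. Assuming the $abc$ conjecture, only finitely many nontrivial perfect doubly constant weight codes have radius at least three.

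## List of symbols

| Symbol | Meaning |
|---|---|
| $m$ | number of parts |
| $n,\ w$ | total length and total weight |
| $a_i,\ b_i$ | numbers of ones and zeros in part $i$ |
| $e,\ t$ | the radius, and $t=e+1$ |
| $h$ | largest power of two dividing $e$ |
| $\Phi$ | size of a sphere of radius $e$ |
| $x\wedge y$ | integer whose binary ones are those common to $x$ and $y$ |

The letter $e$ always denotes the radius. Logarithms are natural.

# 1 Introduction

A code is perfect if the spheres of a fixed radius around its words partition the space. In this work the coordinates are split into parts, and a word has a prescribed weight in each part. One part gives the Johnson scheme. Two parts give the doubly constant weight codes, which are used to bound the sizes of constant weight codes. The general case is that of multiply constant weight codes [1].

Silberstein [11, Chapter 3] asked whether nontrivial perfect doubly constant weight codes exist. We show that only finitely many can exist outside the radii $1,2,4,8,\dots$, and we prove a result of the same kind for any number of parts.

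## 1.1 Definitions

Let $m\ge2$, and let the coordinate set $N$ be the disjoint union of parts $N_1,\dots,N_m$ of sizes $n_1,\dots,n_m$. Fix weights $0<a_i<n_i$ and put $b_i=n_i-a_i$. A *word* is a subset of $N$ with $a_i$ points in each $N_i$. The distance between words $x,y$ is $|x\triangle y|/2$. This is the graph distance in the Cartesian product of the Johnson graphs $J(n_i,a_i)$.

Complementation within a part is an isometry. We may therefore assume that
$$a_i\le b_i,\qquad a_1\ge a_2\ge\dots\ge a_m .$$
Put $n=\sum n_i$ and $w=\sum a_i$. The size of a sphere of radius $e$ is
$$\Phi=[z^e]\,\frac1{1-z}\prod_{i=1}^m f_{a_i,b_i}(z),\qquad\text{where}\quad f_{x,y}(z)=\sum_{r}\binom xr\binom yr z^r. \tag{1}$$

A set $C$ of words is an *$e$-perfect code* if every word is within distance $e$ of exactly one member of $C$. It is *nontrivial* if $e\ge1$ and $|C|\ge3$. A nontrivial code has minimum distance at least $2e+1$, so $w\ge2e+1$.

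## 1.2 Survey of known results

For one part, Delsarte [2] conjectured that all perfect codes are trivial. Roos [10] bounded the length in terms of the weight. Etzion [3] found Steiner systems inside every perfect code. Etzion and Schwartz [5] obtained divisibility conditions on $\Phi$ from the strength of the code as a design. For radius one, Gordon [7] showed that $\Phi$ is squarefree and that each of its prime factors has a power in a short interval.

Etzion, Zhang and Zhong [6] and Zhang and Zhong [15] proved the conjecture. They extend Gordon's argument to all radii and estimate the sum of the reciprocals of the exponents. Steiner systems supply small prime factors of $\Phi$, and linear forms in logarithms then bound the exponents. Lloyd's theorem factors $\Phi$ and shows that at most $e$ exponents equal one. Wang, Li and Shi [14] carried this approach over to diameter perfect codes.

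For two parts, Silberstein [11] listed the trivial perfect codes and proved an analogue of the Roos bound. She also gave an infinite family of parameters that satisfy the sphere packing condition, and left existence for this family open.

If the number of parts is unrestricted, nontrivial perfect codes do exist. The case $a_1=\dots=a_m=1$ includes the Hamming codes, the Golay codes and the mixed codes of radius two in [4].

## 1.3 New results

**Theorem 1.** There is an effectively computable absolute constant $n_0$ such that every nontrivial perfect doubly constant weight code of length $n>n_0$ has radius $2^l$ for some $l\ge0$.

Call a pair $(m,e)$ *good* if either $m=2$ and $e$ is not a power of two, or $m\ge3$ and the odd part of $e$ is at least $15m$. In the next two theorems, $K$ is an effectively computable absolute constant.

**Theorem 2.** Let $(m,e)$ be good.

1. If $e\ge Km^2$, there is no nontrivial $e$-perfect code with $m$ parts.
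2. In every case, the length of a nontrivial $e$-perfect code with $m$ parts is bounded by an effectively computable function of $m$ and $e$.

For fixed $m$, the first statement leaves finitely many good radii, and the second leaves finitely many codes for each of them. Theorem 1 is the case $m=2$.

**Theorem 3.**

1. A nontrivial $e$-perfect code with $m$ parts and $e\ge Km^2$ has length $n>\exp\exp\exp(e/2)$.
2. If the $abc$ conjecture holds, only finitely many nontrivial perfect doubly constant weight codes have radius $e\ge3$.

These results fall short of a complete classification. We do not compute $n_0$, and we do not settle existence when the radius is a power of two.

We follow the arithmetic strategy of [6, 7, 15], but two of its steps need new arguments. First, the codewords nearest to a given codeword have many possible weight distributions among the parts, so they need not yield Steiner systems. We obtain a small prime factor of $\Phi$ mainly from parity counts that hold for all these distributions at once. Second, the Lloyd polynomial now has $m$ variables and does not factor $\Phi$. We bound the number of large prime factors by showing that they give zeros of this polynomial along a single monotone path.

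## 1.4 Organization of this work

Chapter 2 studies the neighbourhood of a codeword and finds a small prime factor of $\Phi$. Chapter 3 uses eigenvalues to locate all prime factors of $\Phi$. Chapter 4 proves Theorems 2 and 3. Two calculations with binary digits are given in the appendices.

Throughout, $C$ is a nontrivial $e$-perfect code and $t=e+1$.

# 2 The neighbourhood of a codeword

## 2.1 Blocks

Fix $c\in C$. The two *sides* of part $i$ are $A_i=c\cap N_i$ and $B_i=N_i\setminus c$, of sizes $a_i$ and $b_i$. Put $A=\bigcup A_i$ and $B=\bigcup B_i$.

In this chapter we represent a word by its symmetric difference with $c$. A word of *type* $r=(r_1,\dots,r_m)$ then has $r_i$ points on each side of part $i$. Its *rank* $|r|=\sum r_i$ is its distance from $c$. A *block* is a codeword of rank $2e+1$.

**Lemma 4.** Two distinct blocks share at most $2e+1$ points. Every word of rank $t$ is contained in exactly one block.

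*Proof.* A block has $4e+2$ points, so the first claim restates the minimum distance. Let $y$ have rank $t$, and let $x$ be the codeword within distance $e$ of it. This codeword is not $c$, so $|x|\ge4e+2=|y|+2e$. Since $|x\triangle y|\le2e$, it is a block containing $y$. Conversely, every block containing $y$ is at distance $e$ from $y$. □

Let $T$ have $\alpha_i$ points in $A_i$ and $\beta_i$ points in $B_i$. Let $|r|=t$ and $r_i\ge\alpha_i,\beta_i$. Counting the words of type $r$ that contain $T$ gives
$$\prod_i\binom{a_i-\alpha_i}{r_i-\alpha_i}\binom{b_i-\beta_i}{r_i-\beta_i}
=\sum_{\text{blocks }\supseteq T}\ \prod_i\binom{k_i-\alpha_i}{r_i-\alpha_i}\binom{k_i-\beta_i}{r_i-\beta_i}, \tag{2}$$
where $k$ is the type of the block.

## 2.2 Bounds on the parameters

For two parts, the next lemma is contained in [11, Theorem 60].

**Lemma 5.** For every $i$ we have $b_i-a_i<w/e$.

*Proof.* Take a word of rank $t$ with $r_i\ge1$, and delete one of its points in $B_i$. The resulting set $T$ has $2e+1$ points, so the blocks through $T$ are disjoint outside $T$. Each has $e$ points in $A\setminus T$. Hence there are fewer than $w/e$ of them.

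These blocks cover $B_i\setminus T$, and each has one more point there than in $A_i\setminus T$. Therefore $b_i-r_i+1<a_i-r_i+w/e$. □

In particular, for fixed $m$, a bound on $w$ gives a bound on $n$. The next proof adapts the argument of Tits [13] for Steiner systems.

**Lemma 6.** If $e\ge4m^2$, then $w\ge(e+1)(e+2)$.

*Proof.* Suppose that the block containing some word of type $r$ and rank $t$ misses a point of $A_1$. Add that point to the word. The resulting set $T$ lies in no block.

Deleting one of the $r_1+1$ points of $T\cap A_1$ gives a word of type $r$. The blocks of these words are distinct, and any two share $2e+1$ points of $T$. They are therefore disjoint outside $T$, and
$$|A|\ge e+2+(r_1+1)e. \tag{3}$$
The same argument applies with $B_1,B$ in place of $A_1,A$.

Choose $r$ of rank $t$ with $1\le r_i\le a_i$ for all $i$ and $r_1=\min(a_1-1,\,t-m+1)$. This is possible because $w>t$ and $a_1>2e/m$. It satisfies $r_1+1\ge e/m$.

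Suppose that all blocks containing words of type $r$ contain $N_1$. If two such words differ by the exchange of one point, their blocks share more than $2e+1$ points, since $r_1<a_1$. These blocks therefore coincide. It follows that one block contains every word of type $r$, and hence all of $N$. This block is the complement of $c$, and $w=2e+1$. The two spheres then cover the space, contrary to $|C|\ge3$.

Thus (3) holds for $A$ or for $B$. By Lemma 5, $|A|\le|B|<w+mw/e\le9w/8$. Hence
$$a_1\ge\frac wm>\frac{8e^2}{9m^2}>2e+1 .$$
No block contains $A_1$, so we may apply (3) with $r=(t,0,\dots,0)$. □

## 2.3 Two parity conditions

Let $h$ be the largest power of two dividing $e$. Call an integer *low* if its residue modulo $2h$ lies in $[0,h-1]$, and *high* otherwise. Thus $e$ is high, and $t\equiv h+1\pmod{2h}$. We also apply $\wedge$ to residues modulo $2h$, using representatives in $[0,2h-1]$.

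For nonnegative integers, Lucas' theorem gives the following facts.

- $\binom xr\binom yr\equiv\binom{x\wedge y}r\pmod2$.
- $\binom{x+\delta}{\delta}$ is odd if and only if $x\wedge\delta=0$.
- $\binom xh$ is odd if and only if $x$ is high.

Put $\kappa=\sum_i (a_i\wedge b_i)$. By (1), $\Phi\equiv[z^e](1+z)^{\kappa-1}\pmod2$. Therefore
$$\text{if }\kappa-1\text{ is low, then }\Phi\text{ is even.} \tag{4}$$

**Lemma 7.** Let $|r|=t$ and $0\le\delta_i,\delta_i'\le r_i\le a_i$. Suppose that
$$\delta_i\wedge(a_i-r_i)=\delta_i'\wedge(b_i-r_i)=0\quad\text{for all }i.$$
Then there are integers $0\le v_i\le a_i-r_i$ with $\sum v_i=e$ and $v_i\wedge\delta_i=v_i\wedge\delta_i'=0$.

*Proof.* In (2) take $\alpha_i=r_i-\delta_i$ and $\beta_i=r_i-\delta_i'$. The left side is odd, so some block contributes an odd term. For this block put $v_i=k_i-r_i$. □

We say that part $i$ is *frozen at $r_i$* if either $r_i=a_i$, or
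$$2h-1\le r_i<a_i\quad\text{and}\quad r_i\equiv a_i\pmod{2h}.$$
Every part can be frozen at some $r_i<4h$. For a frozen part we use $\delta_i'=0$, together with $\delta_i=0$ in the first case and $\delta_i=2h-1$ in the second. Its factor on the left of (2) is then odd. Its factor on the right is odd only if $k_i\equiv r_i\pmod{2h}$.

**Lemma 8.** Let the parts outside a set $I$ be frozen, with $\sum_{i\notin I}r_i=\mu$. Let $0\le u_i\le a_i$ for $i\in I$, with $\sum_{i\in I}u_i=t-\mu-h$. Then
$$\sum_{i\in I}\big((a_i-u_i)\wedge(b_i-u_i)\big)$$
is low.

*Proof.* Call this sum $g$. In (2), treat the frozen parts as above and take $\alpha_i=\beta_i=u_i$ for $i\in I$. Sum over all choices of $r_i\ge u_i$ with $\sum_{i\in I}(r_i-u_i)=h$. By Vandermonde's identity, the left side is $\binom gh$ modulo $2$.

Only blocks with $k_i\equiv r_i\pmod{2h}$ in every frozen part can contribute modulo $2$. The contribution of such a block is congruent to a multiple of $\binom{g'}h$, where
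$$g'=\sum_{i\in I}(k_i-u_i)\equiv e+h\equiv0\pmod{2h}.$$
This is even, so $g$ is low. □

As a first application, consider the family of [11, Proposition 59]. It has $e=1$, $(a_1,b_1)=(2k,2k+1)$ and $(a_2,b_2)=(2k,2k+2)$. With $u=(0,1)$, the sum in Lemma 8 is odd, and so is high. Hence this family contains no perfect code.

The following proposition describes the solutions of the condition in Lemma 8 for two parts. It is proved in Appendix A.

**Proposition 9.** Let $y_1,y_1',y_2,y_2'$ be residues modulo $2h$ such that
$$g(u)=\big((y_1-u)\wedge(y_1'-u)\big)+\big((y_2-1+u)\wedge(y_2'-1+u)\big)$$
is low for every $u$. Then one of the following holds modulo $2h$.

- (A) $y_1\equiv y_1'$ and $y_2\equiv y_2'$.
- (B) After possibly interchanging $y_2$ and $y_2'$, we have $y_1+y_2\equiv y_1'+y_2'\equiv h$.

## 2.4 A small prime factor for two parts

We begin with the case of a small second weight.

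**Lemma 10.** If $m=2$, $a_2\le e$ and $a_2\ne e/2$, then $\gcd(\Phi,t)>1$.

*Proof.* Put $r_1=t-a_2$. Take a word of type $(r_1,a_2)$ and delete a point from either side of part 1. Every block through the remaining set has type $(r_1+e,a_2)$. By (2), $t$ divides $a_1-r_1+1$ and $b_1-r_1+1$.

Next take a word of type $(r_1,a_2-1)$. The blocks through it have type $(r_1+t,a_2-1)$ or $(r_1+e,a_2)$. Let $\lambda$ be the number of the latter type. Applying (2) to the types $(r_1,a_2)$ and $(r_1+1,a_2-1)$ gives
$$b_2-a_2+1=\lambda,\qquad (a_1-r_1)(b_1-r_1)\equiv e^2\lambda\pmod t .$$
Thus $\lambda\equiv1\pmod t$, and altogether
$$a_1\equiv b_1,\qquad a_2\equiv b_2,\qquad a_1+a_2\equiv-1\pmod t .$$

Since $a_2\le e$ and $a_2\neq e/2$, the integer $t$ does not divide $2a_2+1$. Choose a power $Q$ of a prime $p$ such that $Q$ divides $t$ but not $2a_2+1$. The residues $\bar a_1,\bar a_2\in[0,Q-1]$ are distinct and have sum $Q-1$.

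By Lucas' theorem, the series in (1) is congruent modulo $p$ to the product of a series in $z^Q$ and
$$(1+z+\dots+z^{Q-1})\,f_{\bar a_1,\bar a_1}(z)\,f_{\bar a_2,\bar a_2}(z).$$
This polynomial has degree $2Q-2$. Since $e\equiv-1\pmod Q$, only its coefficient of $z^{Q-1}$ contributes to $\Phi$. That coefficient is $\binom{2\bar a_1}{\bar a_1}\binom{2\bar a_2}{\bar a_2}$. One of the numbers $2\bar a_i$ is at least $Q$, so the coefficient is divisible by $p$ by Kummer's theorem. □

One boundary case needs a separate calculation, which is given in Appendix B.

**Proposition 11.** If $m=2$, $a_1\ge t$, $e=3h$ and $a_2=e/2$, then $\Phi$ is even.

**Theorem 12.** If $m=2$, $a_1\ge t$ and $e$ is not a power of two, then $\gcd(\Phi,2t)>1$.

*Proof.* We have $e\ge3h$. By Lemma 10 and Proposition 11, we may assume that $a_2>e$, or that $a_2=e/2$ and $e\ge5h$. In both cases $a_2>2h$. All congruences in this proof are modulo $2h$.

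Apply Lemma 8 with $I=\{1,2\}$ and $u_2=0,\dots,2h-1$. Since $u_1+u_2\equiv1$, Proposition 9 applies with $\{y_i,y_i'\}=\{a_i,b_i\}$. In case (A), $\kappa-1\equiv g(u)$ is low, and (4) finishes the proof.

Assume (B). Suppose first that neither $y_1$ nor $y_1'$ is divisible by $h$. Let $\xi,\xi'\in[1,h-1]$ be their residues modulo $h$. The binary digit of value $h$ is the same in $y_1$ and $y_2$, and the same in $y_1'$ and $y_2'$. Hence
$$\kappa\equiv(\xi\wedge\xi')+\big((h-\xi)\wedge(h-\xi')\big).$$
The right side is at most $h$. It is also positive: one of the two pairs has sum at least $h$, whereas two integers below $h$ with disjoint binary ones have sum below $h$. So (4) applies again.

Otherwise, the side sizes are congruent to $\{0,d\}$ in one part and to $\{h,h-d\}$ in the other, for some $d$. If $h-d$ is high, then $\kappa\equiv h$ and (4) applies. It remains to exclude $1\le d\le h$. We use Lemma 7, taking $\delta=0$ on any side not mentioned.

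*Case 1: part 1 has sides $\{0,d\}$.* Take $r=(t-h,h)$, so that $r_1\equiv1$.

| Part | Side size | Side size minus $r_i$ | $\delta$ |
|---|---|---|---|
| 1 | $d$ | $d-1$ | $2h-d$ |
| 2 | $h$ | $0$ | $h$ |
| 2 | $h-d$ | $2h-d$ | $d-1$ |

The residues of $v_1$ and $v_2$ are then at most $d-1$ and $h-d$, respectively.

*Case 2: part 2 has sides $\{0,d\}$.* Take $r=(e-h,h+1)$, so that $r_1\equiv0$.

| Part | Side size | Side size minus $r_i$ | $\delta$ |
|---|---|---|---|
| 1 | $h-d$ | $h-d$ | $h+d-1$ |
| 2 | $0$ | $h-1$ | $h$ |
| 2 | $d$ | $h+d-1$ | $h-d$ |

The residues of $v_1$ and $v_2$ are then at most $h-d$ and $d-1$, respectively.

In both cases each $\delta$ is at most the corresponding $r_i$, because $e\ge3h$. In both cases $v_1+v_2$ is low. This contradicts $v_1+v_2=e$. □

## 2.5 A small prime factor for any number of parts

**Theorem 13.** If $a_1\ge t$ and $e\ge15mh$, then $\Phi$ has a prime factor smaller than $6e/5$.

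*Proof.*

*Case 1: $a_2\ge3h$.* Freeze parts $3,\dots,m$, with $\mu\le4(m-2)h$. By Lemma 8, Proposition 9 applies to
$$\{y_1,y_1'\}=\{a_1,b_1\},\qquad\{y_2,y_2'\}=\{a_2+\mu,b_2+\mu\}.$$

Suppose that $a_1\not\equiv b_1\pmod{2h}$. Then (B) holds. For some residue class of $r_1$ modulo $h$, exactly one of $a_1-r_1$ and $b_1-r_1$ is high. Choose $r_2\in[2h-1,3h-2]$ so that $r_1=t-\mu-r_2$ lies in this class. Then $r_1\ge2h-1$.

By (B), the residues of $a_2-r_2$ and $b_2-r_2$ modulo $2h$ are, in some order, the binary complements of those of $a_1-r_1$ and $b_1-r_1$. In Lemma 7, take $\delta$ on each of these four sides to be the complement of its residue. The residues of $v_1$ and $v_2$ are then low and have disjoint binary ones. Every other $v_i$ is divisible by $2h$. So $e=\sum v_i$ is low, a contradiction.

Hence $a_1\equiv b_1\pmod{2h}$. Apply Lemma 8 with no frozen part and $u=(t-h,0,\dots,0)$. It shows that $\kappa-1$ is low, so $\Phi$ is even.

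*Case 2: $a_2<3h$.* Here we can argue as in the one-part case [6, Corollary 4.1]. Put $a'=w-a_1$, so that $a'\le e/5$. Nagura [9] proved that there is a prime between $x$ and $6x/5$ for every $x\ge25$. Choose a prime $p=e+\delta$ with $0<\delta<e/5$.

Take a word of type $(t-a',a_2,\dots,a_m)$ and delete $\delta$ points from either side of part 1. Every term on the right of (2) equals $\binom p\delta$. Hence $p$ divides $\binom{y-t+a'+\delta}{\delta}$ for both $y=a_1$ and $y=b_1$. The residues $\bar a,\bar b$ of $a_1,b_1$ modulo $p$ therefore lie in $[t-a'-\delta,\ e-a']$.

Since $e<p$, we may replace $f_{a_1,b_1}$ by $f_{\bar a,\bar b}$ when computing (1) modulo $p$. The product of the $m$ polynomials then has degree at most $e$. Thus
$$\Phi\equiv\binom{\bar a+\bar b}{\bar a}\prod_{i\ge2}\binom{n_i}{a_i}\pmod p .$$
Finally, $\bar a,\bar b<p$ and $\bar a+\bar b\ge2(t-a'-\delta)\ge p$. So $p\mid\Phi$. □

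# 3 The prime factors of the sphere size

In this chapter we put
$$\Delta=\lceil2\sqrt{ew}\,\rceil,\qquad M=b_1+\Delta .$$

## 3.1 Zeros of the Lloyd polynomial

We use the following standard facts about $J(a+b,a)$ with $a\le b$ [2]. Its eigenspaces are $V_0,\dots,V_a$, and the adjacency eigenvalue on $V_j$ is
$$\theta_j=ab-j(a+b+1-j).$$
The eigenvalue of the distance-$r$ matrix on $V_j$ is the coefficient of $z^r$ in $(1-z)^jf_{a-j,b-j}(z)$. A function depending on at most $l\le a$ coordinates lies in $V_0\oplus\dots\oplus V_l$.

For our space, write $V_j=V_{j_1}\otimes\dots\otimes V_{j_m}$. The operator that sums over spheres of radius $e$ acts on $V_j$ by the Lloyd value
$$L(j)=[z^e]\,G_j(z),\qquad G_j(z)=(1-z)^{|j|-1}\prod_i f_{a_i-j_i,\,b_i-j_i}(z).$$
Call $j$ a *zero* if $L(j)=0$. Since $C$ is perfect,
$$\mathbf 1_C-\Phi^{-1}\mathbf 1\ \in\ \bigoplus_{L(j)=0}V_j. \tag{5}$$

For one part, a bound comparable to the next one appears in [14, Lemma 3.3].

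**Lemma 14.** Every zero $j$ satisfies $a_i-j_i<\Delta$ for all $i$.

*Proof.* Suppose that $x=a_i-j_i\ge\Delta$, and put $d=b_i-a_i$. Write
$$(1-z)^{w-x-1}f_{x,x+d}(z)=\sum_kS_kz^k .$$
The series $G_j$ is this series multiplied by the factors $(1-z)^{-(a_l-j_l)}f_{a_l-j_l,b_l-j_l}(z)$ for $l\ne i$. These factors have nonnegative coefficients and constant term one. It therefore suffices to show that $S_0,\dots,S_e$ are positive.

Put $W=w+d$. Then $S_k$ is the sum of the eigenvalues of the distance matrices of orders $0,\dots,k$ on the eigenspace $V_{w-x}$ of $J(w+W,w)$. The adjacency eigenvalue there is $\theta=x(x+d+1)-w\ge4ew-w$. Summing the three-term recurrence of the distance matrices gives
$$(k+1)^2(S_{k+1}-S_k)=(\theta-wW)S_k+(w-k)(W-k)(S_k-S_{k-1}),$$
with $S_{-1}=0$ and $S_0=1$.

Suppose that $k<e$, $S_k>0$ and $0\le wS_{k-1}\le kS_k$. By Lemma 5 we have $kW\le(k+1)w$. Hence
$$(k+1)^2S_{k+1}\ge\big(\theta-k(w+W)-kW\big)S_k\ge(4e-3k-3)wS_k\ge(k+1)wS_k .$$
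The claim follows by induction. □

**Lemma 15.** If a prime $q$ divides $\Phi$, then some zero $j$ satisfies $q\mid j_i(n_i+1-j_i)$ for all $i$.

*Proof.* Otherwise, choose for each zero $j$ an index $i$ for which this divisibility fails. The adjacency operator of part $i$, minus its eigenvalue $\theta_{j_i}$, is an integer matrix. It annihilates $V_j$ and multiplies $\mathbf 1$ by $j_i(n_i+1-j_i)$.

Apply the product of these matrices to (5). We find that $\Phi$ divides a product of integers prime to $q$, a contradiction. □

## 3.2 Prime powers in a short interval

Call $C$ *wide* if $e\ge3m/2$ and $a_1\ge6\Delta$. Since $a_1\ge w/m$,
$$C\text{ is wide whenever }e\ge3m/2\text{ and }w\ge169m^2e. \tag{6}$$
By Lemma 5, a wide code satisfies
$$a_1\ge t,\qquad b_i-a_i<2a_1/3,\qquad w/m\le b_1<M<2w. \tag{7}$$

The next theorem extends [7] and [6, Corollary 4.3] to several parts.

**Theorem 16.** If $C$ is wide, then $\Phi$ is squarefree, and every prime $q\mid\Phi$ has a power $q^{\nu(q)}$ in $(b_1,M]$.

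*Proof.* Let $\Delta\le k\le a_1$. Fix the restriction of a word to parts $2,\dots,m$, and prescribe $a_1-k$ ones and $k-\Delta$ zeros in part 1. Exactly $\binom Mk$ words satisfy these conditions.

Their indicator lies in the sum of the spaces $V_j$ with $j_1\le a_1-\Delta$. By Lemma 14 and (5), exactly $\binom Mk/\Phi$ of them are codewords. Since $M-a_1\le a_1$, the symmetry of binomial coefficients gives
$$\Phi\ \Big|\ \binom Mk\qquad(\Delta\le k\le M-\Delta).$$
This range includes every integer in $[M/4,M/2]$.

Let $q\mid\Phi$, so that $q\le M$. Let $Q$ be the largest power of $q$ not exceeding $M$, and put $l=\lfloor M/Q\rfloor$. If $l\ge2$, then $k=\lfloor l/2\rfloor Q$ lies in $[M/4,M/2]$, and $q\nmid\binom Mk$ by Lucas' theorem. Hence $l=1$. Since $q\nmid\binom MQ$ and $Q>M/2$, we must have $Q>M-\Delta=b_1$.

In particular $Q>3M/4$, so $k=\lfloor q/2\rfloor Q/q$ lies in $[M/4,M/2]$. Subtracting this $k$ from $M$ in base $q$ needs at most one borrow. By Kummer's theorem $q^2\nmid\binom Mk$, and so $q^2\nmid\Phi$. □

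We call $\nu(q)$ the *exponent* of $q$. It is unique because $M<2b_1$.

## 3.3 Primes of exponent one

**Theorem 17.** If $C$ is wide, then at most $e$ prime factors of $\Phi$ have exponent one.

*Proof.* Let $q\in(b_1,M]$ be such a prime, and let $j$ be a zero given by Lemma 15. For every $i$, Lemma 14 and (7) give
$$j_i<q,\qquad n_i+1-j_i\le b_i+\Delta<2q .$$
If $a_i\ge\Delta$, then $j_i>0$ by Lemma 14. If $a_i<\Delta$, then $n_i<2\Delta+2a_1/3\le a_1<q$. Therefore
$$j_i=\begin{cases}n_i+1-q,&a_i\ge\Delta,\\0,&a_i<\Delta.\end{cases}$$
So $q$ determines $j$, and $j_1\ge1$. As $q$ increases, each $a_i-j_i$ is nondecreasing and $a_1-j_1$ increases.

In terms of Jacobi polynomials,
$$f_{x,x+d}(z)=(1-z)^xP_x^{(0,d)}\Big(\frac{1+z}{1-z}\Big).$$
The roots of $P_x^{(0,d)}$ lie in $(-1,1)$, and the roots for consecutive degrees interlace [12, (4.3.2) and Section 3.3]. Hence $f_{x,x+d}(z)=\prod_{l=1}^x(1+y_lz)$ with $y_1>\dots>y_x>0$, and each $y_l$ increases with $x$.

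Take $x=a_i-j_i$ and $d=b_i-a_i$, and pad this list with entries $-1$ to length $a_i$. Join the lists of all parts and omit the last entry of part 1, which is $-1$. We obtain a vector $y(q)$ with $w-1$ nonzero real entries such that
$$G_j(z)=\prod_l\big(1+y_l(q)z\big).$$
If $q<q'$, then $y(q)\le y(q')$ coordinatewise and $y(q)\ne y(q')$. Moreover $\sigma_e(y(q))=L(j)=0$, where $\sigma_k$ denotes the $k$-th elementary symmetric polynomial.

For $y\in\mathbb R^{w-1}$, let $\tau_1(y)\le\dots\le\tau_e(y)$ be the roots of the derivative of order $w-1-e$ of $\prod_l(\tau+y_l)$. One of them vanishes exactly when $\sigma_e(y)=0$. Each $\tau_k$ is nonincreasing in each $y_l$. For one derivative and distinct $y_l$, this follows by implicit differentiation of $\sum_l(\tau+y_l)^{-1}=0$. The general case follows by continuity and iteration.

Suppose that there are $e+1$ primes of exponent one. Then the same $\tau_k$ vanishes at $y(q)$ and $y(q')$ for some $q<q'$. By monotonicity, $\sigma_e$ vanishes on the whole box between these vectors.

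Choose a coordinate in which they differ, and let $\hat y$ be $y(q)$ with this coordinate deleted. Then $\sigma_e(\hat y)=\sigma_{e-1}(\hat y)=0$. So the derivative of order $w-2-e$ of $\prod_l(\tau+\hat y_l)$ has a multiple root at $0$. By Rolle's theorem, a multiple root of a derivative of a real-rooted polynomial is a root of the polynomial itself. This is impossible, since no entry of $\hat y$ is zero. □

# 4 Nonexistence of perfect codes

## 4.1 The sum of the reciprocal exponents

For a wide code, put
$$\rho=\sum_{q\mid\Phi,\ \nu(q)\ge2}\frac1{\nu(q)},$$
where $q$ runs over primes. Theorems 16 and 17 give
$$\Phi\le M^{e+\rho}. \tag{8}$$

For each $l\ge2$, the number of $l$-th powers in $(b_1,M]$ is at most
$$\frac{\Delta}{2\sqrt{b_1}}+1\le D,\qquad\text{where}\quad D=\sqrt{em}+2. \tag{9}$$
If $\Delta<3b_1^{2/3}$, there is at most one $l$-th power for each $l\ge3$.

Group the exponents by their least prime factor and apply Mertens' estimate. For $H\ge3$ we obtain
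$$\sum_{2\le\nu(q)\le H}\frac1{\nu(q)}\le D\sum_{l\le H,\ l\text{ prime}}\frac1l\le D\big(\log\log H+O(1)\big). \tag{10}$$

We need the following case of Laurent's theorem [8, Corollary 2], stated as in [15, Lemma 2.1]. Put $\ell(p)=\max(1,\log p)$. For distinct primes $p,q$ and positive integers $u,v$,
$$\log|u\log p-v\log q|\ge-25.2\,\ell(p)\ell(q)\,\max\Big\{\log\Big(\frac u{\ell(q)}+\frac v{\ell(p)}\Big)+0.38,\ 10\Big\}^2. \tag{11}$$
We apply it in the manner of [15, Lemma 3.1].

**Lemma 18.** Let $(m,e)$ be good and let $C$ be wide. Then $\Phi$ has a prime factor $p<2e$, and every other prime factor has exponent at most $K_1\log e$. Here $K_1$ is an effective absolute constant.

*Proof.* Theorems 12 and 13 provide $p$. If $w<e^9$, the bound follows from $\nu(q)\le\log_2M$.

Otherwise, for a prime factor $q\ne p$,
$$0<|\nu(p)\log p-\nu(q)\log q|<\frac{\Delta}{b_1}\le3m\sqrt{\frac ew}\le w^{-1/4},$$
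where we used $m\le2e/3$ and $e\ge3$. Put $\Theta=\log M/(\ell(p)\ell(q))$. Since $M<w^2$, inequality (11) gives
$$\Theta\le202\,\max\{\log(3\Theta)+0.38,\ 10\}^2 .$$
Thus $\Theta$ is bounded by an absolute constant. The result follows from $\nu(q)\le\tfrac32\Theta\,\ell(p)$. □

## 4.2 Large radii

**Lemma 19.** If $K$ is sufficiently large and $e\ge Km^2$, then $C$ is wide, and
$$\rho\ge e\,\frac{\log(4w/e^2)}{\log(2w)}\ge\frac e{2\log e}.$$

*Proof.* Lemma 6 gives $w\ge e^2$, so $C$ is wide by (6). By Cauchy's inequality and Vandermonde's identity,
$$\Phi\ge\sum_{|r|=e}\prod_i\binom{a_i}{r_i}^2\ge\frac1{(e+1)^m}\binom we^2\ge\frac{(w-e)^{2e}}{(e+1)^m(e!)^2}.$$

As $e\to\infty$ we have $w-e=(1-o(1))w$ and $(e+1)^{m/e}=1+o(1)$. Lemma 5 gives $M\le(1+o(1))w$. These estimates are uniform for $w\ge e^2$ and $m\le\sqrt e$. Also $e!\le(e/2.7)^e$ for large $e$. Since $2.7^2>4$, it follows that $\Phi/M^e\ge(4w/e^2)^e$.

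Now (7) and (8) give the first inequality. Its right side increases with $w$, and putting $w=e^2$ gives the second. □

*Proof of Theorem 2(1).* We have $D\le e^{3/4}+2$. Lemma 18 and (10) give $\rho=O(e^{3/4}\log\log\log e)$. This contradicts Lemma 19 when $K$ is large. □

*Proof of Theorem 3(1).* Every exponent is at most $\log_2M$. Lemma 19 and (10) therefore give $\log\log\log M\ge e^{1/5}$ when $K$ is large. In particular $w\ge e^{100}$.

It follows that $\Delta<3b_1^{2/3}$, and Lemma 19 now gives $\rho\ge0.9e$. In the grouping used for (10), each odd prime $l$ occurs at most once. Hence
$$0.9e\le\frac D2+\log\log\log M+O(1).$$
Since $n\ge M$, the result follows for large $K$. □

## 4.3 A fixed radius

*Proof of Theorem 2(2).* Fix a good pair $(m,e)$, and suppose that $w$ is large in terms of this pair. All implied constants are effective and depend only on $m$ and $e$. The code is wide by (6).

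Let $p$ be the prime of Lemma 18. The other prime factors of $\Phi$ have bounded exponents. By Theorem 17 and (9), their number is also bounded.

We have $\Phi\ge\binom{a_1}e^2$, and $\Phi=O(w^{2e})$ by Lemma 5. Thus $\log\Phi=2e\log w+O(1)$. Also $\nu(q)\log q=\log w+O(1)$ for every prime $q\mid\Phi$. Since $\Phi$ is squarefree,
$$\sum_{q\mid\Phi,\ q\ne p}\frac1{\nu(q)}=2e+O\Big(\frac1{\log w}\Big).$$
The left side has bounded denominator, so it equals $2e$ for large $w$.

For large $w$ we also have $\Delta<3b_1^{2/3}$. Hence no integer $l\ge3$ divides the exponents of two different primes. If an odd prime or the number $4$ divided an exponent in this sum, it would therefore divide the denominator of the sum. So all these exponents are $1$ or $2$.

By Theorem 17, at most $e$ of them equal $1$. At least $2e$ must then equal $2$. But (9) allows at most $\sqrt{em}+2$, which is less than $2e$ because $m\le2e/3$ and $e\ge3$. This contradiction bounds $w$, and Lemma 5 bounds $n$. □

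This completes the proofs of Theorems 1 and 2.

## 4.4 Radii that are powers of two

*Proof of Theorem 3(2).* By Theorem 1 we may assume that $e\ge4$. By Theorem 3(1) and Lemma 5, all but finitely many codes satisfy $w\ge e^{100}$ and have $w$ larger than any prescribed constant. These codes are wide and satisfy $\Delta\le w^{0.52}$.

Suppose that two primes $q,q'$ have exponents at least $5$. Their powers in $(b_1,M]$, together with the difference of these powers, form a coprime triple. Its largest member exceeds $w/2$, while its radical is at most
$$qq'\Delta\le M^{2/5}\Delta\le2w^{0.92}.$$
The $abc$ conjecture excludes this for large $w$. Each of the exponents $3$ and $4$ occurs at most once, since $\Delta<3b_1^{2/3}$. Therefore
$$\rho\le\frac D2+\frac13+\frac14+\frac15<\sqrt{e/2}+1.8 .$$

On the other hand, $\Phi\ge\binom{a_1}e^2\ge(w/(2e))^{2e}$. By (8),
$$\rho\ge e\,\frac{\log(w/(8e^2))}{\log(2w)}\ge0.95e .$$
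The two bounds are incompatible for $e\ge4$. □

# Appendix A

## Proof of Proposition 9

Put $\chi(x)=1$ if $x$ is low and $\chi(x)=-1$ if $x$ is high. Adding $h$ to both $x$ and $x'$ changes $x\wedge x'$ by $h$ when $\chi(x)=\chi(x')$, and leaves it unchanged otherwise.

Both $g(u)$ and $g(u+h)$ are low. So in passing from $u$ to $u+h$, either both summands change or neither does. Using $\chi(h-1-x)=\chi(x)$, we obtain
$$\chi(y_1-u)\,\chi(y_1'-u)\,\chi(h-y_2-u)\,\chi(h-y_2'-u)=1\quad\text{for all }u.$$

The factor $\chi(y-u)$ changes sign from $u$ to $u+1$ exactly when $u\equiv y\pmod h$. Hence $y_1,y_1',h-y_2,h-y_2'$ split into two pairs, the members of each pair being congruent modulo $h$. Since the product is $1$, the differences within the pairs are both $0$ or both $h$ modulo $2h$.

If both differences are $0$, we have (A) or (B). Suppose that both are $h$.

*Case 1: $y_1$ is paired with $y_1'$.* Then $g(u)$ is the sum of the residues of $y_1-u$ and $y_2-1+u$ modulo $h$. At $u=y_1+1$ the first residue is $h-1$, so the second must vanish. Thus $h\mid y_1+y_2$. Since $y_i'\equiv y_i+h$, this gives (B).

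*Case 2: $y_1$ is not paired with $y_1'$.* After a possible interchange, $y_2\equiv-y_1$ and $y_2'\equiv-y_1'$. The binary ones of $g(u)$ are then exactly the positions where $y_1-u$ and $y_1'-u$ agree. So $\chi(y_1-u)\ne\chi(y_1'-u)$ for all $u$, which forces $y_1'\equiv y_1+h$. Interchanging $y_2$ and $y_2'$ gives (B). □

# Appendix B

## Proof of Proposition 11

We work modulo $2h$. Apply Lemma 7 with $r=(t-a_2,a_2)$. Here $r_1>h$, and necessarily $v=(e,0)$. The choice $\delta=h$ is therefore inadmissible on both sides of part 1. So $a_1-r_1$ and $b_1-r_1$ are high.

Equivalently, the residues of $a_1+a_2-1$ and $b_1+a_2-1$ lie in $[0,h-1]$. Call them $\omega\le\omega'$, and put $d=(b_2-a_2)\bmod2h$. Then $\kappa\equiv\kappa_1+\kappa_2$, where
$$\kappa_1=\Big(\omega+1+\frac h2\Big)\wedge\Big(\omega'+1+\frac h2\Big),\qquad \kappa_2=\frac{3h}2\wedge\Big(\frac{3h}2+d\Big).$$

Lemma 8, with $u_2=a_2-x$, shows that
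$$\big((\omega-x)\wedge(\omega'-x)\big)+\big(x\wedge(x+d)\big)\ \text{ is low for }0\le x\le 3h/2. \tag{12}$$
Taking $x=h$ gives $d<h$. Comparing $x$ with $x+h$, as in Appendix A, gives
$$\omega<x\le\omega'\iff x\ge h-d\qquad(0\le x\le h/2). \tag{13}$$

*Case 1: $d<h/2$.* Here $\kappa_2=3h/2$. By (13), either $\omega=\omega'$ or $\omega\ge h/2$. In the first case $\kappa-1\equiv\omega$. In the second case $h\le\kappa_1\le3h/2$. In both cases $\kappa-1$ is low.

*Case 2: $d\ge h/2$.* Here $\kappa_2=0$. By (13), we have $\omega+1=h-d\le h/2\le\omega'$.

Suppose that $\omega'<h-1$. Put $x=\omega'+1$ and $\eta=\omega'-\omega$. The expression in (12) equals
$$(2h-\eta-1)+\big(x\wedge(h+\eta)\big).$$
Its second term is at most $\eta$, so the expression is high, a contradiction. Hence $\omega'=h-1$. Then $\kappa_1\in\{h/2,h\}$, and again $\kappa-1$ is low.

By (4), $\Phi$ is even. □
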